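\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\J}{\bm{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nX}[1]{\lVert #1\rVert_{\cX}}

\title{Proving Universality of Deep Diffeomorphic RBF Networks\\
with Greedy Layer Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a Lyapunov function through a change of coordinates calls for a model
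that is both invertible and expressive. Tesfazgi, Sprandl and Hirche proposed
deep diffeomorphic RBF networks for this purpose. They derive the universality
of these networks from the discretization of ODE flows and, through earlier
work, from the simplicity of the diffeomorphism group. We give a short,
self-contained proof that needs neither. Layers are appended greedily, and one
telescoping sum shows that they converge to any nearby target. Since the
orientation-preserving embeddings of a ball form a connected set, all of them
can be approximated. The same argument covers $C^1$ targets, approximates
Jacobians as well as values, and works for any fixed kernel covariance. We also
prove the invertibility of the layers in a few lines, and we identify a
necessary correction to each of the two original statements.
\end{abstract}

\section{INTRODUCTION}

A Lyapunov function certifies stability, but its shape constraints are hard to
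impose on a learned model. \citet{tesfazgi} address this by fixing a simple base
function and learning a change of coordinates, represented by a deep
diffeomorphic RBF network (DD-RBFN). Each layer adds a sum of Gaussians to the
identity, and box constraints on the weights keep it invertible (their
Theorem~4.2). The main theorem (their Theorem~4.5) says that depth compensates
for these constraints: the networks approximate $C^2$ diffeomorphisms uniformly
on compact sets.

Results of this kind are usually proved by decomposing the target and tracking
the errors made in approximating its pieces. The original proof reads a network
as an Euler scheme and appeals to \citet{teshima}, whose decomposition into
flows rests on the simplicity theorem of Herman, Thurston, Epstein and Mather.
That theorem can be avoided by following an isotopy with a time-dependent vector
field \citep{agrachev,duan}, or by cutting an explicit isotopy into
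near-identity factors \citep{bartlett}. Both alternatives require estimates
along the isotopy, and errors must still be propagated through the layers.

A different principle is known in infinite-dimensional control: a nonempty
closed subset of a connected Banach manifold is the whole manifold if its
tangent directions are dense at each of its points \citep{dudnikov,heintze}.
\citet[Proposition~3 and Lemma~6]{arguillere} use it to show that flows of a
dense space of vector fields are dense in a Sobolev diffeomorphism group.

\textbf{Contribution.} We observe that this principle applies to the discrete
layers themselves, on an open subset of an ordinary space of $C^1$ maps, and
that in this setting it follows from one telescoping sum. The principle is not
ours, but we prove the instance that we need. The result is a proof of
universality with no decomposition of the target, no differential equation and
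no Gr\"onwall estimate. Apart from basic analysis and the connectedness of the
matrices with positive determinant, it uses only the Weierstrass approximation
theorem. It also yields $C^1$ approximation of $C^1$ targets
(Theorem~\ref{thm:main}), a type of guarantee known for neural ODEs from
\citet{ishikawa}.

Both original statements need a correction. The universality theorem omits the
hypothesis that the target preserves orientation. We cover all such targets,
show that the others cannot be approximated, and recover them with one output
reflection. The weight bound contains an index error, and we prove invertibility
on a box that contains the corrected one.

\section{PRELIMINARIES}

\textbf{Sup-universality.} We use the target class and the notion of
approximation of the work on which the original theorem relies, with $C^2$
relaxed to $C^1$.\footnote{\textit{Notation:} Bold symbols are vectors and
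matrices, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\J_H$ is
the Jacobian of a map $H$. The dimension $n\ge1$ is arbitrary.}

\begin{definition}[after \citealp{teshima}]\label{def:target}
A \emph{target} is a $C^1$ diffeomorphism $F\colon U\to F(U)$ between open
subsets of $\R^n$, where $U$ is $C^1$-diffeomorphic to $\R^n$. It
\emph{preserves orientation} if $\det\J_F>0$, and \emph{reverses orientation}
otherwise. A model class is \emph{$\sup$-universal} for a set of targets if it
approximates each of them uniformly on every compact subset of its domain.
\end{definition}

\textbf{Maps on the unit ball.} Let $B\subset\R^n$ be the closed unit ball, and
let $\cX=C^1(B,\R^n)$ be the Banach space with norm
\[
  \nX{H}=\max_{B}\|H\|+\max_{B}\|\J_H\|.
\]
Every $H\in\cX$ has a $C^1$ extension to a larger ball, for instance
$H(r\bm\omega)=2H(\bm\omega)-H((2-r)\bm\omega)$ for $\|\bm\omega\|=1$ and
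$1<r<2$. For smooth $\phi\colon\R^n\to\R^n$, the map $H\mapsto\phi\circ H$ is
continuous on $\cX$ by the chain rule.

\textbf{Polynomial approximation.} We need the following classical result.

\begin{theorem}[Weierstrass; {\citealp[\S1.6]{narasimhan}}]\label{thm:weier}
Let $v$ be a $C^1$ function on a neighborhood of a compact set $K\subset\R^n$.
Then there are polynomials that converge to $v$ uniformly on $K$, together with
their first derivatives.
\end{theorem}

\section{UNIVERSALITY OF DIFFEOMORPHIC RBF NETWORKS}

Fix a symmetric positive-definite matrix $\bm\Sigma$ and put
$\bm A=\bm\Sigma^{-1}$. Let $\cG$ be the vector space of all finite sums
\begin{equation}\label{eq:sum}
  g(\x)=\sum_{i=1}^N\bm w_i\,k(\x,\bm c_i),\qquad
  k(\x,\bm c)=\exp\Big(-\tfrac12(\x-\bm c)^\top\bm A(\x-\bm c)\Big),
\end{equation}
with $\bm w_i,\bm c_i\in\R^n$. A \emph{layer} is a map $\phi=\id+g$ whose
weights $\bm w_i=(w_{i,1},\dots,w_{i,n})$ satisfy
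\begin{equation}\label{eq:box}
  |w_{i,j}|<\frac{\sqrt e}{nN\sqrt{A_{j,j}}}\qquad\text{for all }i,j.
\end{equation}
The class $\cM$ of DD-RBFNs consists of all finite compositions of layers. As in
\citet{tesfazgi}, the width $N$ and the centers may vary between layers. Letting
$\bm\Sigma$ vary too would only enlarge the class.

\subsection{Invertibility of a Single Layer}

The identity plus a contraction is invertible, a fact that also underlies
invertible ResNets \citep{behrmann}. To apply it here, we measure distances in
the norm that defines the kernel.

\begin{theorem}[Invertible layers]\label{thm:layer}
Every layer, and hence every member of $\cM$, is a smooth,
orientation-preserving diffeomorphism of $\R^n$.
\end{theorem}

\begin{proof}
Write $\|\x\|_{\bm A}=(\x^\top\bm A\x)^{1/2}$. The kernel is the function
$r\mapsto e^{-r^2/2}$, which has Lipschitz constant $e^{-1/2}$, evaluated at
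$r=\|\x-\bm c\|_{\bm A}$. In this norm, $g$ therefore has Lipschitz constant at
most
\[
  e^{-1/2}\sum_i\|\bm w_i\|_{\bm A}
  \le e^{-1/2}\sum_{i,j}|w_{i,j}|\sqrt{A_{j,j}}<1.
\]
For each $\y$, the contraction $\x\mapsto\y-g(\x)$ has exactly one fixed point,
so $\phi$ is bijective. Moreover, $\bm I+s\J_g(\x)$ is invertible for all
$s\in[0,1]$, so $\det\J_\phi(\x)>0$ by continuity in $s$. The inverse function
theorem shows that $\phi^{-1}$ is smooth.
\end{proof}

\textbf{Note:} The bound printed in \citet[Theorem~4.2]{tesfazgi} has
$\sum_l|Q_{j,l}|\sqrt{D_{j,j}}$ in place of $\sqrt{A_{j,j}}$, where
$\bm A=\bm Q\bm D\bm Q^\top$ is an eigendecomposition. With $D_{j,j}$ corrected
to $D_{l,l}$, it implies \eqref{eq:box}, because
\[
  \sqrt{A_{j,j}}=\Big(\sum_lQ_{j,l}^2D_{l,l}\Big)^{1/2}
  \le\sum_l|Q_{j,l}|\sqrt{D_{l,l}}.
\]
Without a correction the statement is false. Take $n=2$, $N=1$, $\bm c_1=\bm0$
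and $\bm A=\left(\begin{smallmatrix}25&24\\24&25\end{smallmatrix}\right)$, which
has eigenvalues $1$ and $49$. For the index $j$ with $D_{j,j}=1$, the printed
bound is $\sqrt{e/8}>\frac12$. The layer with $w_{1,j}=\frac12$ and the other
weight zero acts on the $j$-th axis by $s\mapsto s+\frac12e^{-25s^2/2}$. This
function has derivative $1$ at $s=0$ and $1-\frac52e^{-1/2}<0$ at $s=\frac15$,
so it is not injective.

\medskip
The proof of universality uses only one property of the weight bounds:
\begin{equation}\label{eq:small}
  \text{for every }g\in\cG,\quad \id+\delta g
  \text{ is a layer for all sufficiently small }\delta\ge0.
\end{equation}
It therefore remains valid for any smaller positive bounds. In particular, one
may require the printed or the corrected bound in addition to \eqref{eq:box}.

\subsection{Embeddings of the Ball}

We work in the set of orientation-preserving embeddings
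\[
  \cE=\{H\in\cX\mid H\text{ is injective and }\det\J_H>0\text{ on }B\}.
\]
The first lemma is classical. Its rescaling path appears in
\citet[\S6]{milnor} and was applied to residual networks by \citet{bartlett}. We
need only its continuity.

\begin{lemma}\label{lem:emb}
The set $\cE$ is open in $\cX$ and connected.
\end{lemma}

\begin{proof}
Positivity of the determinant is an open condition. Suppose that
$H_m\to H\in\cE$ and $H_m(\x_m)=H_m(\y_m)$ with $\x_m\ne\y_m$. Along a
subsequence, $\x_m\to\x$, $\y_m\to\y$ and
$\bm\omega_m=(\y_m-\x_m)/\|\y_m-\x_m\|\to\bm\omega$. Injectivity of $H$ gives
$\x=\y$, and we obtain the contradiction
\[
  \bm0=\int_0^1\J_{H_m}\big(\x_m+s(\y_m-\x_m)\big)\bm\omega_m\,ds
  \longrightarrow\J_H(\x)\bm\omega\ne\bm0.
\]
Thus $\cE$ is open.

Translations join any $H\in\cE$ to a map with $H(\bm0)=\bm0$. For such a map,
the embeddings $\x\mapsto H(s\x)/s$, $0<s\le1$, fix the origin and have
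Jacobians $\J_H(s\x)$. They form a continuous path in $\cE$ that tends to the
linear map $\J_H(\bm0)$ as $s\to0$. Finally, the matrices with positive
determinant form a connected set.
\end{proof}

The second lemma says that one more layer can move an embedding in a dense set
of directions. It uses the standard reduction of Gaussians to exponentials
\citep[cf.][]{steinwart}.

\begin{lemma}\label{lem:dense}
For every $H\in\cE$, the set $\{g\circ H\mid g\in\cG\}$ is dense in $\cX$.
\end{lemma}

\begin{proof}
Let $u\in\cX$, and extend $u$ and $H$ to a larger ball. Since $\cE$ is open, it
contains $\x\mapsto H(\lambda\x)$ for some $\lambda>1$. By the inverse function
theorem, the coordinatewise exponential $\Theta=\exp\circ H$ is then a $C^1$
diffeomorphism from a neighborhood of $B$ onto an open set. Put
$\kappa=k(H(\cdot),\bm0)>0$ and apply Theorem~\ref{thm:weier} on $\Theta(B)$ to
the components of $(u/\kappa)\circ\Theta^{-1}$. By the chain and product rules,
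this gives polynomial maps $p_m$ with
\[
  \kappa\cdot(p_m\circ\Theta)\to u\quad\text{in }\cX.
\]
Each map on the left equals $g\circ H$ for some $g\in\cG$. Indeed, at
$\y=H(\x)$, the monomial with exponent vector $\bm\alpha$ contributes a vector
multiple of
\[
  k(\y,\bm0)\,e^{\bm\alpha^\top\y}
  =e^{\bm\alpha^\top\bm\Sigma\bm\alpha/2}\,k(\y,\bm\Sigma\bm\alpha).\qedhere
\]
\end{proof}

\subsection{Greedy Composition of Layers}

By Lemma~\ref{lem:dense}, an embedding that differs from the goal can always be
improved by another layer. \citet{bartlett} make a related observation for the
quadratic loss. To make repeated improvements converge, we charge each layer for
the distance it moves the current map. This penalty is the device of
\citet{bishop} and \citet{ekeland}.

\begin{lemma}\label{lem:greedy}
Let $H_0,G\in\cX$, and suppose that the closed ball with center $G$ and radius
$\nX{H_0-G}$ lies in $\cE$. Then there are layers $\phi_0,\phi_1,\dots$ such
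that the maps $H_{t+1}=\phi_t\circ H_t$ converge to $G$ in $\cX$.
\end{lemma}

\begin{proof}
Define the gain of a layer $\phi$ at $H\in\cX$ by
\[
  \gamma(\phi,H)=\nX{H-G}-\nX{\phi\circ H-G}-\tfrac12\nX{\phi\circ H-H}.
\]
The identity is a layer with gain $0$, and no gain exceeds $\nX{H-G}$. We can
thus choose $\phi_t$ so that $\gamma_t=\gamma(\phi_t,H_t)$ satisfies
$\gamma_t\ge\frac12\sup_\phi\gamma(\phi,H_t)\ge0$. The errors $\nX{H_t-G}$ do
not increase, and telescoping gives
\begin{equation}\label{eq:telescope}
  \sum_{t\ge0}\Big(\gamma_t+\tfrac12\nX{H_{t+1}-H_t}\Big)\le\nX{H_0-G}.
\end{equation}
Hence $\gamma_t\to0$, and $H_t$ converges to some $H$ in the given ball, so that
$H\in\cE$. For every layer $\phi$, continuity yields
\begin{equation}\label{eq:nogain}
  \gamma(\phi,H)=\lim_t\gamma(\phi,H_t)\le\lim_t2\gamma_t=0.
\end{equation}

Suppose that $d=\nX{G-H}>0$. Lemma~\ref{lem:dense} provides $g\in\cG$ with
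$\nX{g\circ H-(G-H)}\le d/4$. By \eqref{eq:small}, $\phi=\id+\delta g$ is a
layer for some $\delta\in(0,1]$. Since $\phi\circ H=H+\delta\,g\circ H$, the
triangle inequality gives
\[
  \nX{\phi\circ H-G}\le(1-\delta)d+\tfrac14\delta d,\qquad
  \nX{\phi\circ H-H}\le\tfrac54\delta d.
\]
Thus $\gamma(\phi,H)\ge\frac34\delta d-\frac58\delta d>0$, which contradicts
\eqref{eq:nogain}. Therefore $H=G$.
\end{proof}

\subsection{Connectedness and Sup-Universality}

It remains to pass from nearby goals to arbitrary ones.

\begin{theorem}[Universality of DD-RBFNs]\label{thm:main}
Let $F\colon U\to F(U)$ be an orientation-preserving target, let $K\subset U$ be
compact, and let $\varepsilon>0$. Then there is $\Phi\in\cM$ with
\begin{equation}\label{eq:main}
  \|\Phi(\x)-F(\x)\|+\|\J_\Phi(\x)-\J_F(\x)\|<\varepsilon
  \qquad\text{for all }\x\in K.
\end{equation}
In particular, $\cM$ is $\sup$-universal for the orientation-preserving $C^2$
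targets.
\end{theorem}

\begin{proof}
Choose a $C^1$ diffeomorphism $h\colon\R^n\to U$. After precomposing it with a
dilation and, if necessary, a reflection, we have $K\subset h(B)$ and
$\det\J_h>0$. Restricted to $B$, both $h$ and $F\circ h$ belong to $\cE$. Let
$\cS$ be the closure of $\{\Phi\circ h\mid\Phi\in\cM\}$ in $\cX$. By continuity,
$\phi\circ H\in\cS$ for every $H\in\cS$ and every layer $\phi$.

The set $\cS\cap\cE$ contains $h$ and is closed in $\cE$. It is also open.
Indeed, let $H_0\in\cS\cap\cE$, and let $r>0$ be such that the ball of radius
$2r$ around $H_0$ lies in $\cE$. Then Lemma~\ref{lem:greedy} applies to every
$G$ with $\nX{G-H_0}<r$ and exhibits it as a limit of elements of $\cS$, so
$G\in\cS$.

Since $\cE$ is connected, $\cE\subset\cS$. Hence there are $\Phi_m\in\cM$ with
$\Phi_m\circ h\to F\circ h$ in $\cX$. As $K\subset h(B)$ and $\J_h^{-1}$ is
bounded on $B$, the chain rule gives \eqref{eq:main} for large $m$.
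\end{proof}

\textbf{Note:} The orientation hypothesis is necessary. For $n=1$, where
\eqref{eq:box} agrees with the printed bound, all networks are increasing and
cannot approximate $x\mapsto-x$ on $[-1,1]$. In any dimension, let $F$ reverse
orientation and take a closed ball in $U$ with center $\x_0$. Every continuous
map that is uniformly close enough to $F$ on this ball has Brouwer degree $-1$
at $F(\x_0)$, which is impossible if $\det\J_\Phi>0$. The model of
\citet{teshima} avoids this obstruction through a final affine map, and here a
fixed reflection $R$ does the same. Applying Theorem~\ref{thm:main} to
$R\circ F$ shows that $\cM\cup(R\circ\cM)$ is $\sup$-universal for \emph{all}
targets. Some condition on the domain, as in Definition~\ref{def:target}, is
needed as well: increasing maps cannot approximate an exchange of two disjoint
intervals.

\subsection{Consequence for Lyapunov Functions}

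Uniform approximation alone does not preserve the Lyapunov descent condition, as
\citet{jongeneel} stresses, but \eqref{eq:main} does. Let $V_b\colon\R^n\to\R$
be a $C^1$ base function, $f$ a continuous vector field and $F$ an
orientation-preserving target. Suppose that $\nabla(V_b\circ F)^\top f<0$ on a
compact set $K\subset U$. The quantity
\[
  \nabla(V_b\circ\Phi)(\x)^\top f(\x)=\nabla V_b(\Phi(\x))^\top\J_\Phi(\x)f(\x)
\]
depends continuously on $\x$, $\Phi(\x)$ and $\J_\Phi(\x)$. It is therefore
negative on $K$ for every network that satisfies \eqref{eq:main} with a
sufficiently small $\varepsilon$.

\section{COMPARISON WITH EARLIER PROOFS}

Every route to the universality theorem needs a density statement for Gaussian
sums and some elementary topology of embeddings. Table~\ref{tab:routes} lists
what is needed beyond these. Only the first route was proposed for DD-RBFNs. The
next three rows describe the closest general results, together with the steps
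that would turn them into a statement about weight-constrained layers.

\begin{table}[ht]
\centering\small
\caption{Main steps between a target and a DD-RBFN.}\label{tab:routes}
\smallskip
\begin{tabular}{p{0.35\textwidth}p{0.57\textwidth}}
\toprule
Route & Steps\\
\midrule
Flow endpoints \citep{tesfazgi,teshima} &
Compactly supported extension of the target, simplicity of the diffeomorphism
group, stability of flows, convergence of Euler's method, stability of
compositions\\[3pt]
Flow along an isotopy \citep{agrachev,duan} &
A differentiable isotopy, extension of its velocity to a Lipschitz field,
stability of flows, convergence of Euler's method\\[3pt]
Near-identity factors \citep{bartlett} &
Second-order estimates for the factors, their approximation within the weight
bounds, stability of compositions\\[3pt]
Dense tangent directions for flows \citep{arguillere} &
Global extension of the target, the manifold of Sobolev diffeomorphisms and
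flows on it, the tangent-direction principle, convergence of Euler's
method\\[3pt]
\textbf{This paper} &
The telescoping sum \eqref{eq:telescope} and two triangle inequalities\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from choosing each layer for the map that the network has
actually reached. There is no reference trajectory, so no error has to be carried
through later layers. In exchange, we need density in $C^1$ rather than in $C^0$,
which Theorem~\ref{thm:weier} supplies. Like the original proof, ours gives no
bound on depth or width.

\section{CONCLUSION}

The universality of DD-RBFNs follows from three short facts. One layer can move
an embedding in a dense set of directions, greedy selection with a movement
penalty reaches every nearby embedding, and the orientation-preserving embeddings
of a ball form an open connected set. This proves the theorem of
\citet{tesfazgi} for every target for which it holds, and it also provides the
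approximation of Jacobians that Lyapunov certificates require.

\end{document}
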